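# Isospectral Celis-Dennis-Tapia Subproblems and a Tight Lower Bound for Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms for the CDT subproblem that see its matrices only through spectra of the Hessian of the Lagrangian, the two lowest eigenvectors, products and linear solves. For any $k\ge2$ values of the second multiplier, we construct two well-scaled subproblems with the same dual function and the same spectra at these values, whose optimal values differ by more than $1/(200k^2)$. In high dimension, a deterministic algorithm of this kind therefore needs order $\varepsilon^{-1/2}$ spectra to reach global accuracy $\varepsilon$, provided that the number of vectors it introduces on its own does not depend on the dimension. An algorithm attaining this order is given. We also show that the dual function and $n+1$ spectra determine the optimal value of a strictly feasible subproblem in $n$ variables, while for $n\ge4$ the dual function and $n-2$ spectra need not.

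*Mathematics subject classification:* 65K10, 90C20, 90C26, 90C60.

*Key words:* CDT subproblem, Global solution, Dual function, Lower bound, Hyperbolic polynomial.

## 1. Introduction

Given a symmetric $B\in R^{n\times n}$, $g\in R^n$, $A\in R^{n\times m}$, $c\in R^m$ and radii $\Delta,\xi>0$, the CDT subproblem is

$$\min_{d\in R^n}\ \Phi(d)=\tfrac12d^TBd+g^Td \tag{1.1}$$

$$\text{s.t.}\quad \|d\|\le\Delta,\quad \|A^Td+c\|\le\xi. \tag{1.2}$$

Norms are Euclidean or spectral. We write $\mathcal F$ for the feasible set and $\Phi^*$ for the optimal value, and we call $n\ge2$ the order of the problem.

The problem comes from the trust region method of Celis, Dennis & Tapia [4]. Yuan [17] showed that the Hessian of the Lagrangian can have a negative eigenvalue at a global solution. The resulting duality gap was characterized by Chen & Yuan [5] and Ai & Zhang [2].

For positive definite $B$, algorithms were given by Yuan [18] and Zhang [19]. Li & Yuan [11] treated general $B$ by a two-stage search for the multipliers, whose cost is the number of factorizations of the Hessian. At most 16 factorizations gave a global solution of each of their test problems, but when there is a duality gap they claim only a local solution. Polynomial-time global methods were found later by Bienstock [3], Sakaue et al. [15] and Consolini & Locatelli [6]. Those methods work with the entries of the matrices. They do not tell us whether a search with few factorizations can be made global, and we know of no earlier lower bound for this question.

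We answer it in a model in which each factorization is replaced by a query that returns the whole spectrum and two eigenvectors (Definition 2.1). For problems with bounded data and a fixed Slater margin, we prove the following.

- A deterministic algorithm that, like the one in [11], applies the matrices only to combinations of vectors it already holds needs more than $\min\{(n-2)/6,\ 1/(20\sqrt\varepsilon)\}$ queries to find $\Phi^*$ within $\varepsilon$. Here $n\ge14$ and $\varepsilon\le1/1600$. Any fixed number of further vectors does not help if $n$ is large.
- If no further vectors are used, randomization saves at most a factor of order $\log(1/\varepsilon)$ in high dimension.
- $O(\varepsilon^{-1/2})$ queries suffice, in every dimension, to compute a feasible $\varepsilon$-optimal step.

The closest result that we know concerns the numerical radius. Mitchell [12] showed that Uhlig's cutting-plane method needs order $\varepsilon^{-1/2}$ supporting lines when the numerical range is a disk. That bound is for one method, which uses only extreme eigenvalues. Here all the eigenvalues must be kept fixed. We achieve this with the theorem of Helton & Vinnikov [8], which Helton & Spitkovsky [7] earlier applied to the shapes of numerical ranges.

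Section 2 gives the model and two tools. The isospectral problems are constructed in Section 3, and the lower bounds are derived in Section 4. The matching algorithm is stated in Section 5 and analyzed in Section 6. Section 7 contains a small example and discusses the scope of the results.

## 2. Notation and Basic Results

Put $H(\lambda,\mu)=B+\lambda I+\mu AA^T$. When $g+\mu Ac$ lies in the range of $H(\lambda,\mu)$, let $d=d(\lambda,\mu)=-H(\lambda,\mu)^+(g+\mu Ac)$ and

$$\Psi(\lambda,\mu)=\Phi(d)+\tfrac\lambda2(\|d\|^2-\Delta^2)+\tfrac\mu2(\|A^Td+c\|^2-\xi^2). \tag{2.1}$$

The eigenvalues of a symmetric matrix are denoted by $\sigma_1\le\sigma_2\le\cdots$.

For $K\ge1$, let $\mathcal C(K)$ be the class of problems with $\|B\|,\|g\|,\|A\|,\|c\|,\Delta,\xi\le K$ for which some $\bar d$ satisfies

$$\|\bar d\|^2\le\Delta^2-1/K,\qquad \|A^T\bar d+c\|^2\le\xi^2-1/K. \tag{2.2}$$

**Definition 2.1.** *A dual algorithm receives $K,g,c,\Delta,\xi$ and reaches $B$ and $A$ only through finitely many operations of two kinds.*

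a) *A spectral query chooses real $\alpha,\beta$. It returns all the eigenvalues of $\alpha B+\beta AA^T$ with their multiplicities, and orthonormal eigenvectors for the two smallest. Any valid eigenvectors may be returned.*

b) *A vector operation chooses a vector $y$. It returns $By$, $Ay$, $A^Ty$ or $(\alpha B+\beta AA^T+\lambda I)^+y$, for any chosen real $\alpha,\beta,\lambda$. It is called fresh if $y$ is not a linear combination of $g$, $c$ and the vectors returned earlier.*

*The output is an estimate of $\Phi^*$.*

An algorithm that returns a step obtains such an estimate with one more product.

The method of [11] uses a factorization of $H(\lambda,\mu)$ to count negative eigenvalues, to solve linear systems and to find an approximate null vector. Take that vector to be an eigenvector, and use $K$ in place of $\|B\|_1$ in the starting point. The method is then a dual algorithm with no fresh operations and at most one spectral query per factorization. Indeed, one query gives the inertia and the determinant of $H(\lambda,\mu)$ for all $\lambda$ at once.

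Our first tool is the Helton–Vinnikov theorem [8], in the form given by Lewis, Parrilo & Ramana [10].

**Theorem 2.2.** *Let $p(z,x,y)$ be a real homogeneous polynomial of degree $N$ with $p(1,0,0)=1$. If $z\mapsto p(z,x,y)$ has only real roots for all real $x,y$, then $p=\det(zI-xX-yY)$ for some real symmetric $N\times N$ matrices $X,Y$.*

The second tool is needed only for the upper bounds. It belongs to the topological theory of quadratic inequalities developed by Agrachev & Lerario [1], and we give a direct proof. For symmetric matrices $Q_0,Q_1,Q_2$, write

$$Q_\omega=\sum_i\omega_iQ_i,\qquad \Sigma=\Big\{\omega\ge0 \,\Big|\, \sum_i\omega_i=1\Big\},\qquad \Sigma_1=\{\omega\in\Sigma\mid\sigma_2(Q_\omega)\ge0\}.$$

**Lemma 2.3.** *Suppose that $\sigma_1(Q_\omega)<0$ on $\Sigma$, and that a unit eigenvector $e(\omega)$ for $\sigma_1(Q_\omega)$ can be chosen continuously on $\Sigma_1$. Then some $x\ne0$ satisfies $x^TQ_ix\le0$ for $i=0,1,2$.*

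*Proof.* Suppose not. For a unit vector $x$, let $\chi(x)\in\Sigma$ be the vector of positive parts of the numbers $x^TQ_ix$, scaled to have sum one. The map $\chi$ is continuous and even, and $x^TQ_{\chi(x)}x>0$.

Let $S_\omega$ be the set of unit vectors with $x^TQ_\omega x<0$, with the extra requirement $x^Te(\omega)>0$ when $\omega\in\Sigma_1$. Then $\chi(x)\neq\omega$ on $S_\omega$. Shrinking the component of $x$ orthogonal to the negative eigenspace deforms $S_\omega$ onto the point $e(\omega)$, or onto a great sphere of dimension at least one. So $S_\omega$ is path connected, and each loop in it is homotopic to a constant or to a multiple of a great circle. Since $\chi$ is even,

$$\omega-\chi(x)\ \text{ has even winding number when } x \text{ runs along a loop in } S_\omega. \tag{2.3}$$

As $\Sigma_1$ is closed, the set $\{(\omega,x)\mid x\in S_\omega\}$ is relatively open. Hence there are finitely many closed sets $C_a$ whose relative interiors cover $\Sigma$, and points $x_a$ such that $x_a\in S_\omega$ for all $\omega\in C_a$. A path in $S_\omega$ stays in $S_{\omega'}$ for $\omega'$ near $\omega$. By compactness, there is $r>0$ with two properties:

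- The $r$-neighborhood in $\Sigma$ of each $\omega$ lies in some $C_{a(\omega)}$.
- If $\omega\in C_a\cap C_b$, then one path from $x_a$ to $x_b$ lies in $S_{\omega'}$ for all $\omega'$ in that neighborhood.

Triangulate $\Sigma$ with mesh less than $r$. Assign $x_{a(\omega)}$ to each vertex $\omega$, and assign to each edge the path provided at one of its endpoints. This defines a continuous map $x(\omega)$ on the union of the edges. For each small triangle, the image of its boundary lies in $S_{\omega'}$ for every $\omega'$ in the triangle.

Along that boundary, $\omega-\chi(x(\omega))$ is therefore homotopic, through nonzero vectors, to $\omega'-\chi(x(\omega))$ with $\omega'$ fixed. By (2.3) its winding number is even. Summing over the triangles shows that its winding number along $\partial\Sigma$ is even.

Now move $\chi(x(\omega))$ linearly to the center of $\Sigma$. The moving point is interior at every positive time, so it never equals $\omega\in\partial\Sigma$. Thus the winding number along $\partial\Sigma$ is one, a contradiction. ∎

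For a problem (1.1)–(1.2) and a level $\gamma$, we shall use the following forms in $x=(d,\tau)\in R^{n+1}$:

$$x^TQ_0x=d^TBd+2\tau g^Td-2\gamma\tau^2,\quad x^TQ_1x=\|d\|^2-\Delta^2\tau^2,\quad x^TQ_2x=\|A^Td+\tau c\|^2-\xi^2\tau^2. \tag{2.4}$$

If all three are nonpositive at some $x\ne0$, then $\tau\ne0$, $d/\tau\in\mathcal F$ and $\Phi(d/\tau)\le\gamma$.

## 3. Dual Function and Spectra

For real symmetric matrices $X,Y$ of equal order, let $\Lambda(\theta)$ be the largest eigenvalue of $X\cos\theta+Y\sin\theta$, and let $\bar\Lambda=\max_\theta\Lambda(\theta)$. For every unit vector $z$, the point $(z^TXz,z^TYz)$ has norm at most $\bar\Lambda$.

Assume $\|Y\|\le2$, and write $d=(\frac{\sqrt3}2u,\,w,\,v)$ with scalars $u,w$. We define the problem $P(X,Y)$ by

$$2\Phi(d)=-\tfrac{23}4u^2-4uw-5w^2+u-v^T(6I+X+2Y)v, \tag{3.1}$$

$$A^Td+c=\Big(w+\tfrac u2,\ \ \tfrac1{\sqrt2}(u-\tfrac14),\ \ (I+\tfrac12Y)^{1/2}v\Big),\qquad \Delta^2=\tfrac14,\quad \xi^2=\tfrac9{32}. \tag{3.2}$$

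The matrices are block diagonal, and $g$, $c$ and $Ac$ lie in the first two coordinates. So for a given order, **$g,c,\Delta,\xi$, $d(\lambda,\mu)$ and $\Psi(\lambda,\mu)$ do not depend on $X,Y$.**

The matrix $\alpha B+\beta AA^T$ is the direct sum of a $2\times2$ block independent of $X,Y$ and the block

$$(\beta-6\alpha)I-r(X\cos\theta+Y\sin\theta),\qquad\text{where } (\alpha,\ 2\alpha-\beta/2)=r(\cos\theta,\sin\theta),\ r\ge0. \tag{3.3}$$

We call $\theta$ the angle of $(\alpha,\beta)$.

**Lemma 3.1.** *Let $\bar\Lambda\le1.1$. Then $P(X,Y)\in\mathcal C(9)$, and*

$$\Phi^*\ge-\tfrac78-\tfrac14\max\{\bar\Lambda-1,0\}. \tag{3.4}$$

*Suppose also that, for some unit vector $z$, the numbers $x=z^TXz$ and $y=z^TYz$ satisfy $x>0$, $x^2+y^2\ge1$ and $y^2\le2-\sqrt2$. Then*

$$\Phi^*\le-\tfrac78-\tfrac1{50}\big(\sqrt{x^2+y^2}-1\big). \tag{3.5}$$

*Proof.* The leading block of $B$ has eigenvalues $-9$ and $-11/3$, and the other block has norm at most $6+1.1\sqrt5<9$. The remaining data have norm less than 2, and $\bar d=0$ has slack $1/4$ in both squared constraints. So the problem is in $\mathcal C(9)$.

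Let $q_0=2\Phi+\frac74$, $q_1=\|d\|^2-\Delta^2$ and $q_2=\|A^Td+c\|^2-\xi^2$, and put

$$p_1=w^2-\tfrac54u^2+\tfrac14-v^TXv,\qquad p_2=2uw-\tfrac12u+v^TYv.$$

Expanding gives

$$q_1=w^2+\tfrac34u^2-\tfrac14+\|v\|^2,\qquad q_2=q_1+\tfrac12p_2,\qquad q_0=p_1-2q_1-4q_2.$$

With $\theta=2\arctan u$, we also have the identity

$$(1+u^2)q_1+(1-u^2)p_1-2up_2=2(w-u^2)^2+(1+u^2)\,v^T(I-X\cos\theta-Y\sin\theta)v. \tag{3.6}$$

Let $d$ be feasible. Then $\|v\|^2\le1/4$ and $u^2\le1/3$, so $|\theta|\le\pi/3$. The left side of (3.6) equals $(1-u^2)(q_0+\lambda q_1+\mu q_2)$, where

$$\lambda=2+\sec\theta+2\tan\theta>0,\qquad \mu=4-2\tan\theta>0.$$

Hence $q_0\ge(1-\bar\Lambda)\|v\|^2\sec\theta$, which gives (3.4).

For (3.5), choose $u\in(-1,1)$ with $2u/(1+u^2)=y$. Then

$$u^2=\frac{1-\sqrt{1-y^2}}{1+\sqrt{1-y^2}}<0.217,\qquad \rho:=(\tfrac14-u^2)(1+u^2)>\tfrac1{25}.$$

Take $w=u^2$ and $v=\sqrt\rho\,z$. Substitution gives $q_1=p_2=0$, so this point is feasible. Moreover,

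$$q_0=p_1=-\rho\big(x-\sqrt{1-y^2}\big)=-\rho\,\frac{x^2+y^2-1}{x+\sqrt{1-y^2}}\le-\rho\big(\sqrt{x^2+y^2}-1\big).$$

This proves (3.5). ∎

All the problems in Lemma 3.1 have a duality gap. Averaging the Lagrangian over the two points $u=\pm1/\sqrt3$, $w=0$, $v=0$ shows that the dual bound is at most $-\frac78-\frac1{12}$, whereas $\Phi^*\ge-\frac78-\frac1{40}$. Thus they are of the type for which the second stage of [11] was designed.

Next we choose $X$ and $Y$. Let $T_N$ be the Chebyshev polynomial of degree $N\ge2$, and let $r_N=\sec(\pi/2N)$. For a real homogeneous polynomial $t(x,y)$ of degree $N$, possibly zero, we abbreviate $t(\cos\theta,\sin\theta)$ to $t(\theta)$.

**Lemma 3.2.** *If $|t(\theta)|\le1$ for all $\theta$, there are real symmetric $N\times N$ matrices $X_t,Y_t$ such that, for every $\theta$, the eigenvalues of $X_t\cos\theta+Y_t\sin\theta$ are the roots $z$ of $T_N(z/r_N)=t(\theta)$. In particular,*

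$$\Lambda(\theta)=r_N\cos\frac{\arccos t(\theta)}N. \tag{3.7}$$

*Proof.* Let $r^2=x^2+y^2$. Since $T_N$ has the parity of $N$, the expression

$$r^N\,T_N\Big(\frac z{r_Nr}\Big)-t(x,y)$$

is a homogeneous polynomial of degree $N$ in $(z,x,y)$, and its coefficient of $z^N$ is positive. All its roots in $z$ are real, because $T_N$ takes each value in $[-1,1]$ exactly $N$ times on $[-1,1]$, counting multiplicity. Divide by the leading coefficient and apply Theorem 2.2. ∎

By (3.7), $\Lambda(\theta)-1$ has the sign of $t(\theta)$, and $\Lambda(\theta)\le r_N$ with equality where $t(\theta)=1$.

For $t=0$ we have $\Lambda\equiv1$, and a unit eigenvector for $\Lambda(0)$ gives $(x,y)=(1,0)$. So by Lemma 3.1, the optimal value of $P(X_0,Y_0)$ is $-7/8$.

**Theorem 3.3.** *Let $k\ge2$ and $N=2k$, and let $k$ pairs $(\alpha_j,\beta_j)$ be given. There is a form $t$ such that the problems $P(X_0,Y_0)$ and $P(X_t,Y_t)$, both of order $2k+2$ and in $\mathcal C(9)$, have the same dual function and the same spectra of $\alpha_jB+\beta_jAA^T$ for all $j$. The first has optimal value $-\frac78$, and the second has*

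$$\Phi^*<-\frac78-\frac1{200k^2}. \tag{3.8}$$

*Proof.* Let $\theta_j$ be the angle of $(\alpha_j,\beta_j)$, and put

$$t(\theta)=\eta\prod_{j=1}^k\sin2(\theta-\theta_j). \tag{3.9}$$

This is a form of degree $2k$, and $|t|$ has period $\pi/2$. We can therefore choose $\eta$ so that $|t|\le1$ everywhere and $t(\theta_0)=1$ for some $|\theta_0|\le\pi/4$. Since $t(\theta_j)=0$, the spectra agree by (3.3) and Lemma 3.2.

We have $\bar\Lambda=\Lambda(\theta_0)=r_N\le\sec(\pi/8)<1.1$. A unit eigenvector for $\Lambda(\theta_0)$ must then give $(x,y)=r_N(\cos\theta_0,\sin\theta_0)$. In particular, $y^2\le\frac12\sec^2(\pi/8)=2-\sqrt2$. Now (3.8) follows from (3.5) and $r_N-1\ge\pi^2/(32k^2)$. ∎

If we ask only that the optimal values differ, the order can be nearly halved.

**Theorem 3.4.** *Let $n\ge4$ and $N=n-2$. For any $n-2$ pairs $(\alpha_j,\beta_j)$, some problem of order $n$ in $\mathcal C(9)$ has the same dual function and the same spectra at these pairs as $P(X_0,Y_0)$, but a smaller optimal value.*

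*Proof.* Take $t(\theta)=\eta\prod_{j=1}^N\sin(\theta-\theta_j)$. Fix $\theta_0\in[0,\pi/4]$ at which the product is nonzero, and choose the sign of $\eta$ so that $t(\theta_0)>0$. A unit eigenvector for $\Lambda(\theta_0)$ gives

$$x\cos\theta_0+y\sin\theta_0>1,\qquad x^2+y^2\le\bar\Lambda^2. \tag{3.10}$$

As $\eta\to0$ we have $\bar\Lambda\to1$, and hence $(x,y)\to(\cos\theta_0,\sin\theta_0)$. So (3.5) applies to $P(X_t,Y_t)$ for small $|\eta|$ and gives $\Phi^*<-7/8$. ∎

The number $n-2$ cannot be increased by more than two.

**Theorem 3.5.** *Consider two problems of order $n$ with strictly feasible points and the same $\Delta$. Suppose that their dual functions agree as rational functions, and that the spectra of $B+\mu AA^T$ agree at $n+1$ distinct values of $\mu$. Then their optimal values are equal.*

The condition on $\Delta$ follows from the others, since $\Psi(\lambda,0)/\lambda\to-\Delta^2/2$ as $\lambda\to\infty$.

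*Proof.* The polynomial $\det H(\lambda,\mu)$ has degree at most $n$ in $\mu$, so it is the same for both problems. Let $\gamma$ exceed the optimal value of the first problem, and let $Q_i$ and $Q_i'$ be the forms (2.4) of the two problems. Taking a Schur complement gives

$$\det(Q_{(1,\lambda,\mu)}-zI)=\det H(\lambda-z,\mu)\,\big[\,2\Psi(\lambda-z,\mu)-2\gamma-z(1+\Delta^2)\,\big].$$

By homogeneity and continuity, $Q_\omega$ and $Q'_\omega$ have the same spectrum for all $\omega\in\Sigma$. In particular, they define the same set $\Sigma_1$.

By strict feasibility and convexity, some $x^*$ makes all three forms $Q_i$ negative. Hence $\sigma_1(Q'_\omega)<0$ on $\Sigma$.

Let $\omega\in\Sigma\setminus\Sigma_1$. Then $Q_\omega$ is negative definite on a plane, and this plane contains a vector $y\ne0$ with $y^TQ_\omega x^*=0$. It is independent of $x^*$. Choose $\eta\in R^3\setminus\{0\}$ with $\sum_i\eta_i=0$ and $y^TQ_\eta x^*=0$, and fix its sign so that $y^TQ_\eta y\le0$. Whenever $s\ge0$ and $\omega+s\eta\in\Sigma$, the form $Q_{\omega+s\eta}$ is diagonal and negative definite in the basis $x^*,y$. So this ray misses $\Sigma_1$.

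It follows that the complement of the compact set $\Sigma_1$ in the plane of $\Sigma$ has no bounded component. By Alexander duality [16], $\check H^1(\Sigma_1;Z_2)=0$, so every real line bundle on $\Sigma_1$ is trivial. The negative eigenvalue of $Q'_\omega$ is simple on $\Sigma_1$, and so it has a continuous unit eigenvector there.

By Lemma 2.3, the optimal value of the second problem is at most $\gamma$. Let $\gamma$ decrease to the optimal value of the first, and then exchange the two problems. ∎

## 4. Lower Bounds

The proofs in this section remain valid if the algorithm is also given $\Psi$ and $d(\lambda,\mu)$ in closed form. To handle vectors, we hide one block from everything the algorithm has touched, as in the resisting oracles of Nemirovsky & Yudin [13].

**Theorem 4.1.** *Let $k\ge2$, $s\ge0$ and $n\ge2+2k(2ks+3)$. Suppose that a deterministic dual algorithm uses at most $k$ spectral queries and at most $s$ fresh operations. Then its error exceeds $1/(400k^2)$ on some problem of order $n$ in $\mathcal C(9)$, however many other vector operations it uses.*

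*Proof.* Let $N=2k$, $l=Ns+3$ and $n'=n-2-Nl$. Run the algorithm on $P(X,Y)$, where

$$X=(X_0\otimes I_l)\oplus0_{n'},\qquad Y=(Y_0\otimes I_l)\oplus0_{n'}.$$

By Lemma 3.1, the optimal value is $-7/8$. For a subspace $U\subset R^l$, the space

$$\mathcal L(U)=R^2\oplus(R^N\otimes U)\oplus R^{n'}$$

contains $g$ and $c$, and is invariant under $B$, $A$ and $A^T$.

Fix a plane $U_0\subset R^l$. The two smallest eigenvalues of any queried matrix have orthonormal eigenvectors in $\mathcal L(U_0)$, and we return such eigenvectors. Each fresh argument lies in some $\mathcal L(U)$ with $\dim U\le N$, because an $N\times l$ matrix has rank at most $N$. Since $2+Ns<l$, there is a unit vector $z\in R^l$ such that all the vectors sent or received during the run lie in $\mathcal L(z^\perp)$.

Take $t$ from Theorem 3.3 for the queries of this run, and put

$$X'=X+\big[((X_t-X_0)\otimes zz^T)\oplus0_{n'}\big],\qquad Y'=Y+\big[((Y_t-Y_0)\otimes zz^T)\oplus0_{n'}\big].$$

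This replaces one copy of $(X_0,Y_0)$ by $(X_t,Y_t)$. The queried spectra do not change. The space $\mathcal L(z^\perp)$ is still invariant, and $B$, $A$ and $A^T$ are unchanged on it. So every answer in the run is also valid for $P(X',Y')$, and the algorithm returns the same estimate.

The eigenvector used in the proof of Theorem 3.3 shows that $P(X',Y')$ satisfies (3.8). Hence the error exceeds $1/(400k^2)$ on one of the two problems. ∎

Taking $s=0$ gives the following bound, which covers every modification of the method of [11] that stays within Definition 2.1, is deterministic and makes no fresh operations.

**Corollary 4.2.** *Let $n\ge14$ and $0<\varepsilon\le1/1600$. A deterministic dual algorithm without fresh operations, whose error is at most $\varepsilon$ on all problems of order $n$ in $\mathcal C(9)$, needs more than*

$$\min\Big\{\frac{n-2}6,\ \frac1{20\sqrt\varepsilon}\Big\}$$

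*spectral queries in the worst case.*

The proof counts queries only on $P(X,Y)$, which is fixed before the algorithm runs. So even confirming a correct guess of $\Phi^*$ needs this many queries. By contrast, one query confirms the global optimality of a KKT point at which $H$ is positive semidefinite.

Choosing the multipliers at random helps little.

**Theorem 4.3.** *There are constants $a_1,a_2>0$ such that the following holds for all large even $N$. Suppose that a randomized dual algorithm without fresh operations makes at most $k$ spectral queries. If its error is at most $a_1/N^2$ with probability at least $2/3$ on each problem of order $3N+2$ in $\mathcal C(9)$, then $k\ge a_2N/\log N$.*

*Proof.* For forms $t$ of degree $N$ with $|t|\le1$, consider $P(X_0\oplus X_0\oplus X_t,\ Y_0\oplus Y_0\oplus Y_t)$. We compare two cases.

i) $t\le0$ everywhere. Then $\Phi^*=-7/8$.

ii) $t(\theta_0)\ge1/5$ for some $|\theta_0|\le\pi/4$. By (3.7), $\Lambda(\theta_0)-1$ is at least a positive constant times $N^{-2}$. Since $r_N\to1$, (3.10) shows that (3.5) applies for large $N$. Thus $\Phi^*<-7/8-2a_1/N^2$ for a suitable constant $a_1$.

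As long as $t(\theta_j)\le0$ at the queried angles, the returned eigenvectors can be chosen independently of $t$ and zero on the last block. Until this fails, the run depends on $t$ only through the numbers $t(\theta_j)$.

We thus obtain a test that reads at most $k$ values of $t$. It reports ii) if it reads a value outside $[-1,0]$, or if the estimate is below $-7/8-a_1/N^2$. Otherwise it reports i). In either case it is correct with probability at least $2/3$.

Give the $(N+1)$-dimensional space of forms the inner product of $L^2(d\theta/2\pi)$. By rotation invariance, there are unit vectors $b_\theta$ with $t(\theta)=\sqrt{N+1}\,\langle t,b_\theta\rangle$. They have period $\pi$ in $\theta$, and the mean of $b_\theta b_\theta^T$ is $I/(N+1)$.

Let $\Xi$ be a standard Gaussian vector in this space. By Bernstein's inequality, the maximum modulus of a form is at most twice its maximum modulus over $7N$ equally spaced angles. A union bound then gives $L=O(\sqrt{\log N})$ such that $\max_\theta|\langle\Xi,b_\theta\rangle|\le L$ with probability at least $0.99$.

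Constants are forms on the circle, since $N$ is even. For $|\theta_0|\le\pi/4$ and $\iota\in\{0,1\}$, let

$$t=-\frac15+\frac{\Xi+3L\iota\,b_{\theta_0}}{5L\sqrt{N+1}}.$$

With probability at least $0.99$ we have $|t|\le1$, with case i) holding if $\iota=0$ and case ii) if $\iota=1$. So the two laws of the transcript of the test have total variation distance at least $0.31$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/6$.

Orthonormalize the vectors $b_{\theta_j}$ as they occur. Given the past, each new coordinate of $\Xi$ is standard normal. By the chain rule, the divergence of the first law from the second equals $\frac92L^2\,E\|\Pi b_{\theta_0}\|^2$. Here $\Pi$ is the orthogonal projector onto the span of the $b_{\theta_j}$. The expectation is taken under $\iota=0$, so the law of $\Pi$ does not depend on $\theta_0$.

Averaging over the half period $|\theta_0|\le\pi/4$ gives $1/6\le9L^2k/(N+1)$. ∎

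## 5. Algorithm

We now show that the exponent $1/2$ is correct for the whole class $\mathcal C(K)$. The algorithm collects eigenvectors in a subspace, as is done in eigenvalue optimization [9]. It places its queries by adaptive subdivision, as in the sandwich method for convex functions [14].

Define

$$G(\nu)=(1-\nu)B+\nu AA^T,\qquad b(\nu)=(1-\nu)g+\nu Ac,\qquad \kappa(\nu)=2\sigma_1(G(\nu))+\sigma_2(G(\nu)).$$

By Ky Fan's principle, $\sigma_1+\sigma_2$ is the least trace of a compression to a plane. So $\sigma_1$, $\sigma_1+\sigma_2$ and $\kappa$ are concave in $\nu$.

**Algorithm 5.1.**

**Step 0.** *Given $0<\varepsilon\le1$, set $\delta=\varepsilon/(100K^6)$, $J=\lceil\log_2(2K^4/\delta^2)\rceil$ and $V=\{0\}$. Start a list with the interval $[0,1]$.*

**Step 1.** *If the list is empty, go to Step 4. Otherwise remove an interval $[\nu_0-h,\nu_0+h]$, and query $G(\nu_0)$ and $G(\nu_0\pm2h)$.*

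**Step 2.** *If*

$$2\kappa(\nu_0)-\kappa(\nu_0-2h)-\kappa(\nu_0+2h)>\delta, \tag{5.1}$$

*put the two halves of the interval on the list and go to Step 1.*

**Step 3.** *Accept the interval. Let $e,f$ be the eigenvectors returned for $\sigma_1,\sigma_2$ at $\nu_0$. Put $\Pi=I-ee^T$, $\varphi(\nu)=f^TG(\nu)f$ and*

$$D(\nu,\zeta)=\Pi\big[G(\nu)-(\varphi(\nu)-\delta-\zeta)I\big]\Pi\quad\text{on } e^\perp.$$

*Add $e$ and $f$ to the subspace $V$. For $r\in\{g,Ac,Be,AA^Te\}$ and $i=1,\dots,J$, add the Taylor coefficients of total degree less than $J$ of $D(\nu,\zeta)^{-1}\Pi r$ at $(\nu_0,2^i\delta)$. Go to Step 1.*

**Step 4.** *Return a global minimizer of $\Phi$ on $\mathcal F\cap V$.*

The operator $D(\nu_0,2^i\delta)$ is positive definite, and it is the restriction of a shift of $G(\nu_0)$ to the invariant subspace $e^\perp$. Since $D$ is affine, each Taylor coefficient is obtained from at most two earlier ones by one solve and a bounded number of products. Hence Step 3 takes $O(J^3)$ vector operations, none of them fresh.

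Step 4 takes $O(\dim V)$ products. What remains is an explicit CDT subproblem of order $\dim V$, which needs no further access to $B$ or $A$.

## 6. Convergence Properties

Let $W=V\times R$ at termination, and let $M|_W$ denote the compression of a matrix $M$ to $W$. Throughout this section the problem is in $\mathcal C(K)$.

**Lemma 6.1.** *Algorithm 5.1 examines $O(K\delta^{-1/2})$ intervals.*

*Proof.* The function $\kappa$ is Lipschitz with constant $6K^2$. There are $1/(2h)$ dyadic intervals of half-width $h$. Their second differences in (5.1) are nonnegative, and their sum telescopes to at most $24K^2h$. So at most $\min\{1/(2h),\,24K^2h/\delta\}$ of them are split. Summing over $h=\frac12,\frac14,\dots$ gives the result. ∎

**Lemma 6.2.** *For $\nu\in[0,1]$ and $\beta\in R$, the matrix $M=\begin{pmatrix}G(\nu)&b(\nu)\\ b(\nu)^T&\beta\end{pmatrix}$ satisfies*

$$\sigma_j(M|_W)\le\sigma_j(M)+3\delta,\qquad j=1,2.$$

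*Proof.* Take an accepted interval containing $\nu$, and use the notation of Step 3. Consider the two functions

$$e^TGe-\sigma_1(G),\qquad e^TGe+\varphi-\sigma_1(G)-\sigma_2(G).$$

They are convex and nonnegative, and they vanish at $\nu_0$. Their four values at $\nu_0\pm2h$ add up to the left side of (5.1). So both are at most $\delta$ on $[\nu_0-2h,\nu_0+2h]$.

On this interval, Ky Fan's principle applied to $e$ and any unit vector in $e^\perp$ gives the first inequality below. The second holds because the compression has trace $e^TGe+\varphi$ and least eigenvalue at least $\sigma_1(G)$:

$$D(\cdot,0)\succeq0,\qquad \sigma_2\big(G|_{\mathrm{span}\{e,f\}}\big)\le\varphi+\delta. \tag{6.1}$$

Put $z=\sigma_j(M)$ and $\zeta=\varphi(\nu)-\delta-z$. There are two cases.

a) $\zeta\le\delta$. Then (6.1) gives $\sigma_j(M|_W)\le\varphi(\nu)+\delta\le z+3\delta$.

b) $\zeta>\delta$. Then $D=D(\nu,\zeta)\succeq\zeta I$. Write $x=(se+y,\tau)$ with $y\perp e$, and put

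$$r=\Pi\big(sG(\nu)e+\tau b(\nu)\big),\qquad y^*=-D^{-1}r.$$

Note that $\|r\|^2\le2K^4(s^2+\tau^2)$. With $\|y\|_D^2=y^TDy$, completing the square gives

$$x^T(M-zI)x=\psi(s,\tau)+\|y-y^*\|_D^2 \tag{6.2}$$

for a quadratic form $\psi$. The left side is nonpositive on a $j$-dimensional subspace. The map $x\mapsto(s,\tau)$ is injective there, because $D\succ0$. So $\psi\le0$ on a $j$-dimensional subspace of $R^2$.

We claim that some $\tilde y\in V\cap e^\perp$, linear in $(s,\tau)$, satisfies

$$\|\tilde y-y^*\|_D^2\le2^{-J}\|r\|^2/\delta\le\delta(s^2+\tau^2). \tag{6.3}$$

Since $\|y^*\|_D^2\le\|r\|^2/\zeta$, we can take $\tilde y=0$ when $\zeta>2^J\delta$.

Otherwise choose $i$ with $2^{i-1}\delta<\zeta\le2^i\delta$, and write $D=P+E$ with $P=D(\nu_0,2^i\delta)$. The affine function $D(\cdot,0)$ is positive semidefinite on the doubled interval, so

$$\pm\big[D(\nu,0)-D(\nu_0,0)\big]\preceq\tfrac12D(\nu_0,0).$$

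Together with $|\zeta-2^i\delta|\le2^{i-1}\delta$, this gives $\pm E\preceq P/2$. Let

$$\tilde y=-\sum_{p=0}^{J-1}(-P^{-1}E)^pP^{-1}r.$$

This is a combination of the Taylor coefficients added in Step 3, and $y^*-\tilde y=(-P^{-1}E)^Jy^*$. The operator $P^{-1}E=P^{-1}D-I$ is self-adjoint in the $D$ inner product, with spectrum in $[-\frac12,\frac12]$. This proves (6.3).

By (6.2) and (6.3), the vectors $x=(se+\tilde y,\tau)$ give a $j$-dimensional subspace of $W$ on which $x^T(M-zI)x\le\delta\|x\|^2$. Hence $\sigma_j(M|_W)\le z+\delta$. ∎

**Theorem 6.3.** *For every problem in $\mathcal C(K)$ and $0<\varepsilon\le1$, Algorithm 5.1 returns $d\in\mathcal F$ with $\Phi(d)\le\Phi^*+\varepsilon$. It uses $O(K^4\varepsilon^{-1/2})$ spectral queries and $O(K^4\varepsilon^{-1/2}\log^3(2K/\varepsilon))$ vector operations, none of them fresh.*

*Proof.* The counts follow from Lemma 6.1.

Take $\gamma=\Phi^*+\varepsilon$ in (2.4). If $\omega\in\Sigma$ and $\omega_1<1$, then $Q_\omega=(1-\omega_1)M+\omega_1I$ for a matrix $M$ as in Lemma 6.2. Using continuity at the remaining vertex, we get

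$$\sigma_j(Q_\omega|_W)\le\sigma_j(Q_\omega)+3\delta,\qquad \omega\in\Sigma,\quad j=1,2. \tag{6.4}$$

Let $d^*$ be a global solution, and let $\hat d=(1-\eta)d^*+\eta\bar d$ with $\eta=\varepsilon/(8K^3)$. Since $\|\nabla\Phi\|\le2K^2$ on the ball, $\Phi(\hat d)\le\Phi^*+\varepsilon/2$. By (2.2) and convexity, both squared constraints have slack at least $\eta/K$ at $\hat d$. Thus $x^*=(\hat d,1)$, for which $\|x^*\|^2\le2K^2$, satisfies

$$x^{*T}Q_ix^*\le-\frac{\varepsilon}{16K^6}\|x^*\|^2<-6\delta\|x^*\|^2,\qquad i=0,1,2.$$

By (6.4), $\sigma_1(Q_\omega|_W)<-3\delta$ on $\Sigma$.

Suppose that $\sigma_2(Q_\omega|_W)\ge0$, and let $e(\omega)\in W$ be a unit eigenvector of the compression for its simple negative eigenvalue. By (6.4), $Z=Q_\omega+3\delta I$ has at most one negative eigenvalue. Its quadratic form is negative at both $e(\omega)$ and $x^*$. Hence $e(\omega)^TZx^*\ne0$, for otherwise $Z$ would be negative definite on a plane.

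Requiring $e(\omega)^TZx^*<0$ fixes the sign of $e(\omega)$ continuously. Lemma 2.3, applied to the forms $Q_i|_W$, now gives a point of $\mathcal F\cap V$ with $\Phi\le\gamma$. ∎

Theorems 4.1 and 6.3 together give the exact order.

**Corollary 6.4.** *Fix $K\ge9$, and consider deterministic dual algorithms whose number of fresh operations is bounded independently of $n$. The least number of spectral queries that guarantees error at most $\varepsilon$ on $\mathcal C(K)$ in all dimensions is $\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

## 7. An Example and Remarks

**Example.** The smallest case can be checked by hand. Let

$$X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The problems $P(X,Y)$ and $P(\frac75X,\frac15Y)$ have order 4 and the same dual function. The four matrices $X\pm Y$ and $\frac75X\pm\frac15Y$ all have eigenvalues $\pm\sqrt2$. So by (3.3), the two problems have the same spectra of $H(\lambda,2)$ and $H(\lambda,6)$ for every $\lambda$. The first problem has optimal value $-7/8$. In the second, $d=(0,0,\frac12,0)^T$ is feasible and has value $-\frac78-\frac1{20}$.

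**Remark 7.1.** For the numerical radius, Lemma 3.2 gives the exact constant. Take $N=k\ge2$, and scale $t=\prod_j\sin(\theta-\theta_j)$ so that $\max t=\max|t|=1$. The complex matrices $Z=X_0+iY_0$ and $Z=X_t+iY_t$ then give the same spectra of the Hermitian parts of $e^{-i\theta_j}Z$ for all $j$. Their numerical radii are $1$ and $\sec(\pi/2k)$. This ratio is the uncertainty left by the regular $2k$-gon of supporting lines [12], which $k$ equally spaced spectra provide. So when only eigenvalues are observed and the order is at least $k$, neither adaptive angles nor the interior eigenvalues improve the deterministic worst case.

**Remark 7.2.** The lower bounds concern the information in Definition 2.1, not arithmetic complexity, so they do not conflict with [3, 6, 15]. The examples are hard-case problems, in that $g$ and $Ac$ are orthogonal to the block carrying $X$ and $Y$. Theorem 4.3 does not cover randomized algorithms that make fresh operations, such as Lanczos methods with random starting vectors, and we do not know whether its logarithmic factor can be removed.

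## References

[1] A. Agrachev and A. Lerario, Systems of quadratic inequalities, *Proc. London Math. Soc.*, **105** (2012), 622–660.

[2] W. Ai and S. Zhang, Strong duality for the CDT subproblem: a necessary and sufficient condition, *SIAM J. Optim.*, **19** (2009), 1735–1756.

[3] D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.*, **26** (2016), 488–498.

[4] M.R. Celis, J.E. Dennis and R.A. Tapia, A trust region strategy for nonlinear equality constrained optimization, In: P.T. Boggs, R.H. Byrd and R.B. Schnabel, eds., *Numerical Optimization 1984*, SIAM, Philadelphia, 1985, 71–82.

[5] X.D. Chen and Y. Yuan, On maxima of dual function of the CDT subproblem, *J. Comput. Math.*, **19** (2001), 113–124.

[6] L. Consolini and M. Locatelli, On the complexity of quadratic programming with two quadratic constraints, *Math. Program.*, **164** (2017), 91–128.

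[7] J.W. Helton and I.M. Spitkovsky, The possible shapes of numerical ranges, *Oper. Matrices*, **6** (2012), 607–611.

[8] J.W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, *Comm. Pure Appl. Math.*, **60** (2007), 654–674.

[9] F. Kangal, K. Meerbergen, E. Mengi and W. Michiels, A subspace method for large-scale eigenvalue optimization, *SIAM J. Matrix Anal. Appl.*, **39** (2018), 48–82.

[10] A.S. Lewis, P.A. Parrilo and M.V. Ramana, The Lax conjecture is true, *Proc. Amer. Math. Soc.*, **133** (2005), 2495–2499.

[11] G. Li and Y. Yuan, Compute a Celis-Dennis-Tapia step, *J. Comput. Math.*, **23** (2005), 463–478.

[12] T. Mitchell, Convergence rate analysis and improved iterations for numerical radius computation, arXiv:2002.00080.

[13] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, *Computing*, **48** (1992), 337–361.

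[15] S. Sakaue, Y. Nakatsukasa, A. Takeda and S. Iwata, Solving generalized CDT problems via two-parameter eigenvalues, *SIAM J. Optim.*, **26** (2016), 1669–1694.

[16] E.H. Spanier, *Algebraic Topology*, McGraw-Hill, New York, 1966.

[17] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, *Math. Program.*, **47** (1990), 53–63.

[18] Y. Yuan, A dual algorithm for minimizing a quadratic function with two quadratic constraints, *J. Comput. Math.*, **9** (1991), 348–359.

[19] Y. Zhang, Computing a Celis-Dennis-Tapia trust-region step for equality constrained optimization, *Math. Program.*, **55** (1992), 109–124.
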